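# ETO versus IEO versus SAA: A Short Proof of the Stochastic Ordering of Regrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic program with an unknown distribution can be solved from data by estimate-then-optimize (ETO), by integrated-estimation-optimization (IEO), or by sample average approximation (SAA). Elmachtoub, Lam, Zhang and Zhao (2023) found that, under a well-specified model, the limiting regrets of these methods increase in this order in the sense of first-order stochastic dominance. We give a short proof of their theorem in its full generality. After one change of basis, the limiting error of IEO is that of SAA with some coordinates deleted, and the comparison with ETO comes from expanding one square. No comparison theorem for Gaussian vectors or eigenvalues is needed. The proof also closes a gap, since the covariance inequality originally used to compare IEO with SAA fails in dimension two. We then carry the argument over to constrained and contextual problems.

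## 1. Introduction

We study the problem of minimizing an expected cost when the underlying distribution is known only through $n$ samples. The most direct method, *sample average approximation (SAA)*, minimizes the empirical cost over all decisions. A parametric model of the distribution offers two alternatives. *Estimate-then-optimize (ETO)* fits the model by maximum likelihood and takes the decision that is optimal for the fitted model. *Integrated-estimation-optimization (IEO)* picks the parameter whose optimal decision has the lowest empirical cost, in the spirit of Donti et al. (2017) and Elmachtoub and Grigas (2022).

The main theorem of Elmachtoub, Lam, Zhang and Zhao (2023, Theorem 2), hereafter ELZZ, ranks these methods when the model contains the true distribution. The three regrets, multiplied by $n$, converge in distribution, and *the limit is stochastically smallest for ETO and largest for SAA*.

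Our goal is a simple proof of this theorem. We choose coordinates in which twice the regret is, to leading order, the squared length of the error, and in which the decisions produced by the model are tangent to the span of the first few axes. The theorem then reduces to the chain

$$
\underbrace{\xi^\top C\,\xi}_{\text{ETO}}\;\le\;\xi^\top\Sigma\,\xi\;=\;\underbrace{\|X_1\|^2}_{\text{IEO}}\;\le\;\underbrace{\|X_1\|^2+\|X_2\|^2}_{\text{SAA}}. \tag{1}
$$

Here $(X_1,X_2)$ is the Gaussian limit of the SAA error, $X_1=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian, and $C\le\Sigma$ is the limiting covariance of the maximum likelihood estimator. The only statistical result used without proof is the textbook limit theorem for M-estimators. It is also the starting point of ELZZ, and it makes no comparison between estimators.

The argument extends to constrained and contextual problems. In particular, the comparison of ETO with IEO never looks at the constraints.

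## 2. Related Work

We first discuss earlier comparisons of the three methods, and then the classical ideas that we use. Numbered results of ELZZ refer to the revised arXiv version.

### 2.1. Comparisons of Data-Driven Methods

Lam (2021) used second-order stochastic dominance of limiting regrets to compare SAA with its regularized and robust variants. Hu et al. (2022) showed that ETO can converge faster than IEO in contextual linear optimization. Three further papers concern the theorem proved here.

ELZZ compute the sandwich covariances of the estimators and compare them in the positive semi-definite order. They use the Cramér–Rao bound for ETO and IEO, and a matrix inequality (their Lemma 2) for IEO and SAA. A lemma on Gaussian quadratic forms (their Lemma 1) then converts each comparison into stochastic dominance. We use neither lemma. In fact their Lemma 2 is false, and the covariances of IEO and SAA need not be ordered (Example 1 below).

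Elmachtoub et al. (2025) compare ETO with IEO under varying degrees of misspecification. They couple the two limiting regrets through the ordered eigenvalues of the corresponding quadratic forms.

The closest work is Lan et al. (2025), who extend the ranking to mild local misspecification. Their Theorem 7 identifies the influence functions of IEO and ETO as projections of that of SAA, in a vector space and a function space respectively. This geometric picture is theirs, and it underlies our choice of basis. They state the resulting comparison as an ordering of covariance matrices (their Theorem 1), whose IEO–SAA part is also subject to Example 1.

Our proof removes two layers from these approaches. First, there are no projection formulas to derive, because in our basis the projection simply deletes coordinates. Second, there is no separate passage from covariances to distributions, which would otherwise call for eigenvalue monotonicity or the inequality of Anderson (1955). In our basis that passage is the identity $\|S^{1/2}\xi\|^2=\xi^\top S\xi$.

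### 2.2. Classical Efficiency Theory

Normalizing a quadratic loss by its Hessian is a standard device. Differentiating a first-order condition along the model, as ELZZ also do, gives the generalized information equality (Godambe 1960; Newey and McFadden 1994). Expanding a square against the score is the usual proof of the bound of Rao (1945) and Cramér (1946). We prove the instances that we need and claim no novelty for them.

## 3. Methodology and Preliminaries

Let $\Omega\subset\mathbb R^p$ and $\Theta\subset\mathbb R^q$ be open. A decision $w\in\Omega$ has cost $c(w,z)$, and the model $\{P_\theta:\theta\in\Theta\}$ for $z$ has densities $p_\theta$ with respect to a measure $dz$. Put

$$
v(w,\theta)=\int c(w,z)\,p_\theta(z)\,dz,\qquad w_\theta\in\operatorname*{argmin}_{w\in\Omega}v(w,\theta).
$$

Throughout, the model is *well-specified*: the data $z_1,\dots,z_n$ are i.i.d. from $P=P_{\theta_0}$ for some $\theta_0\in\Theta$. We write $v_0=v(\cdot,\theta_0)$ and $w^*=w_{\theta_0}$.

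**Definition 1 (Regret).** The regret of a decision $w$ is $R(w)=v_0(w)-v_0(w^*)$.

**Definition 2 (Stochastic dominance).** We write $U\preceq_{st}U'$ if $\mathbb P(U>t)\le\mathbb P(U'>t)$ for every real $t$, and $U=_{st}U'$ if the two laws coincide.

In particular, $U\le U'$ on a common probability space implies $U\preceq_{st}U'$.

### 3.1. Data-Driven Approaches

Each method computes an approximate minimizer $\hat\zeta$ of an empirical loss $M_n(\zeta)=\frac1n\sum_{i=1}^n m(\zeta,z_i)$.

| Method | Variable $\zeta$ | Loss $m(\zeta,z)$ | Decision |
|---|---|---|---|
| SAA | $w\in\Omega$ | $c(w,z)$ | $\hat w^{SAA}$ |
| ETO | $\theta\in\Theta$ | $-\log p_\theta(z)$ | $\hat w^{ETO}=w_{\hat\theta^{ETO}}$ |
| IEO | $\theta\in\Theta$ | $c(w_\theta,z)$ | $\hat w^{IEO}=w_{\hat\theta^{IEO}}$ |

### 3.2. Notations

The expectation $\mathbb E$ is taken under $P$, gradients are columns, and $\|\cdot\|$ is the Euclidean norm. For symmetric matrices, $S\le S'$ means that $S'-S$ is positive semi-definite. The cost gradient and the score are

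$$
g(z)=\nabla_w c(w^*,z),\qquad s(z)=\nabla_\theta\log p_\theta(z)\big|_{\theta=\theta_0}.
$$

The $p\times q$ Jacobian of $\theta\mapsto w_\theta$ at $\theta_0$ is denoted by $D$.

### 3.3. Basic Statistical Results

Let $M(\zeta)=\mathbb E[m(\zeta,z)]$. The next two assumptions are Assumptions 1 and 2 of ELZZ. Unless stated otherwise, they are imposed on all three methods.

**Assumption 1 (Consistency conditions).**

1. $\sup_\zeta|M_n(\zeta)-M(\zeta)|\to0$ in probability.
2. There is a point $\zeta^*$ with $\inf_{\|\zeta-\zeta^*\|\ge\epsilon}M(\zeta)>M(\zeta^*)$ for all $\epsilon>0$.
3. $M_n(\hat\zeta)\le M_n(\zeta^*)+o_P(1)$.

Thus $\zeta^*$ is the unique minimizer of $M$. It equals $w^*$ for SAA and $\theta_0$ for IEO. By Jensen's inequality, it equals $\theta_0$ for ETO as well.

**Assumption 2 (Regularity conditions).**

1. The loss $m(\zeta,z)$ is measurable in $z$ and, for almost every $z$, differentiable in $\zeta$ at $\zeta^*$.
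2. For $\zeta_1,\zeta_2$ near $\zeta^*$, $|m(\zeta_1,z)-m(\zeta_2,z)|\le K(z)\|\zeta_1-\zeta_2\|$, where $\mathbb E[K^2]<\infty$.
3. $M$ has a second-order Taylor expansion at $\zeta^*$ with a nonsingular symmetric Hessian $A$.
4. $M_n(\hat\zeta)\le\inf_\zeta M_n(\zeta)+o_P(1/n)$.

Since $\zeta^*$ is an interior minimizer, the expansion has no linear term and $A$ is positive definite.

In part 2, ELZZ print $\mathbb E[K]<\infty$. This is a misprint: the textbook theorem that they invoke requires the square, and their conclusion is false without it (Appendix A).

**Proposition 1 (van der Vaart 1998, Theorems 5.7 and 5.23).** *For any loss and estimator satisfying Assumptions 1 and 2,*

$$
\sqrt n(\hat\zeta-\zeta^*)\xrightarrow{d}N\Big(0,\;A^{-1}\,\mathbb E\big[\nabla_\zeta m(\zeta^*,z)\nabla_\zeta m(\zeta^*,z)^\top\big]\,A^{-1}\Big).
$$

## 4. Main Results

The last hypothesis is Assumption 3 of ELZZ.

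**Assumption 3 (Smoothness and interchangeability).**

1. $v$ is twice differentiable at $(w^*,\theta_0)$.
2. $\theta\mapsto w_\theta$ is twice differentiable at $\theta_0$.
3. For $\theta\in\Theta$,
$$
\nabla_wv(w^*,\theta)=\int g\,p_\theta\,dz,\qquad \nabla_\theta\int g\,p_\theta\,dz=\int g\,(\nabla_\theta p_\theta)^\top dz.
$$

**Theorem 1 (Stochastic ordering; ELZZ, Theorem 2).** *Let the model be well-specified and let Assumptions 1–3 hold. Then $nR(\hat w^{ETO})$, $nR(\hat w^{IEO})$ and $nR(\hat w^{SAA})$ converge in distribution, and their limits satisfy*

$$
\mathbb G^{ETO}\preceq_{st}\mathbb G^{IEO}\preceq_{st}\mathbb G^{SAA}.
$$

*If $D$ is invertible, then $\mathbb G^{IEO}=_{st}\mathbb G^{SAA}$.*

Stochastic dominance orders all positive moments of the limits. The proof also orders their variances.

**Corollary 1 (ELZZ, Corollary 1).** *In the setting of Theorem 1, $\operatorname{Var}(\mathbb G^{ETO})\le\operatorname{Var}(\mathbb G^{IEO})\le\operatorname{Var}(\mathbb G^{SAA})$.*

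**Proof outline.** We choose bases in which the Hessian of $v_0$ is the identity and $D$ is the inclusion of the first $q$ coordinates. The gradient $g_1$ of the IEO loss is then the first block of $g$, so the IEO limit is the first block of the SAA limit. Optimality of $w_\theta$ under $P_\theta$ gives $\mathbb E[g_1s^\top]=-I_q$. Expanding a square turns this into the inequality $C\le\Sigma$ in (1). Appendix B.1 contains the complete proof.

The following example shows why IEO and SAA cannot be compared by ordering their covariance matrices.

**Example 1.** Let $\Omega=(-1,1)^2$, $\Theta=(-1,1)$, $\theta_0=0$ and $c(w,z)=\frac12\|w-z\|^2$. Take

$$
P_\theta=N\big((\theta,0)^\top,S\big),\qquad S=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad 0<|\rho|<1.
$$

Assumptions 1–3 hold, with $w_\theta=(\theta,0)^\top$. Let $\bar z$ be the sample mean. With probability tending to one, SAA returns $\bar z$, IEO returns $(\bar z^{(1)},0)^\top$, and ETO returns $(\bar z^{(1)}-\rho\bar z^{(2)},0)^\top$. For $(X_1,X_2)\sim N(0,S)$, the chain (1) reads

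$$
(1-\rho^2)X_1^2\le X_1^2\le X_1^2+X_2^2.
$$

However, the limiting covariances of SAA and IEO differ by $S-\operatorname{diag}(1,0)$, which has determinant $-\rho^2<0$. Neither covariance dominates the other. This contradicts Lemma 2 of ELZZ with $Q_1=I_2$, $Q_2=S$, $Q_3=(1,0)^\top$ and $\lambda=0$ in their notation.

## 5. Generalizations to Constrained and Contextual Optimization

This section treats the two extensions in ELZZ (their Theorems 5 and 8). The proof of Theorem 1 does not depend on it.

### 5.1. Constrained Stochastic Optimization

Suppose that $w_\theta$ and $\hat w^{SAA}$ are computed subject to finitely many constraints, $h_j(w)\le0$ for $j\in J_1$ and $h_j(w)=0$ for $j\in J_2$. Define the tangent space

$$
T=\{u\in\mathbb R^p:\nabla h_j(w^*)^\top u=0\text{ whenever }h_j(w^*)=0\}.
$$

**Assumption 4 (Conditions on constraints).**

1. There are multipliers $\alpha_j(\theta)$, continuous at $\theta_0$, with $\alpha_j(\theta)h_j(w_\theta)=0$. Write $\alpha_j^*=\alpha_j(\theta_0)$.
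2. Each $h_j$ is twice differentiable at $w^*$. The Lagrangian $L=v_0+\sum_j\alpha_j^*h_j$ has zero gradient at $w^*$, and its Hessian $H$ there is positive definite on $T$.
3. For each $j\in J_1$ with $\alpha_j^*\ne0$, there are multipliers $\hat\alpha_j\xrightarrow{P}\alpha_j^*$ with $\hat\alpha_jh_j(\hat w^{SAA})=0$.
4. With $X\sim N(0,\operatorname{Var}(g))$,
$$
\sqrt n(\hat w^{SAA}-w^*)\xrightarrow{d}\operatorname*{argmin}_{u\in T}\big\{\tfrac12u^\top Hu-X^\top u\big\}.
$$

Parts 1–3 are among the hypotheses of ELZZ. Part 4 is the limit law of constrained SAA, which ELZZ import from Duchi and Ruan (2021, Corollary 1); see also Shapiro (1989). We take it as a hypothesis and do not reprove it.

**Theorem 2 (Stochastic ordering with constraints).** *Let Assumptions 1 and 2 hold for ETO and IEO, and let Assumptions 3 and 4 hold. Then the three regrets, multiplied by $n$, converge in distribution, and $\mathbb G^{ETO}\preceq_{st}\mathbb G^{IEO}\preceq_{st}\mathbb G^{SAA}$.*

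### 5.2. Contextual Stochastic Optimization

Now the data are i.i.d. pairs $(x_i,z_i)$, and $z$ has conditional density $p_{\theta_0}(z|x)$. Let $w_\theta(x)$ minimize $v(w,\theta|x)=\int c(w,z)p_\theta(z|x)\,dz$, with or without constraints. ETO and IEO use the losses $-\log p_\theta(z|x)$ and $c(w_\theta(x),z)$. The regret is

$$
R(w_\theta)=\mathbb E\big[v(w_\theta(x),\theta_0|x)-v(w_{\theta_0}(x),\theta_0|x)\big]. \tag{2}
$$

**Theorem 3 (Stochastic ordering with contexts).** *Let Assumptions 1 and 2 hold for these two losses, and let Assumption 3 hold conditionally on each $x$. Suppose that the Hessian of (2) at $\theta_0$ may be computed under the expectation. Then both regrets, multiplied by $n$, converge in distribution, and $\mathbb G^{ETO}\preceq_{st}\mathbb G^{IEO}$.*

ELZZ use the same interchange in the proof of their Theorem 8.

## 6. Conclusions and Discussions

The two halves of the ranking hold for different reasons. ETO improves on IEO because its covariance is smaller, so its advantage holds under every nonnegative quadratic measure of error. IEO improves on SAA because it discards the part of the error that is orthogonal to the model, with orthogonality defined by the Hessian of the expected cost. That advantage is tied to the regret, and Example 1 shows that it can fail for other quadratic measures. Coordinates adapted to the regret make both comparisons elementary.

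## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6, 170–176.

Cramér, H. (1946). *Mathematical Methods of Statistics*. Princeton University Press.

Donti, P., B. Amos and J. Z. Kolter (2017). Task-based end-to-end model learning in stochastic optimization. *Advances in Neural Information Processing Systems* 30.

Duchi, J. C. and F. Ruan (2021). Asymptotic optimality in stochastic optimization. *Annals of Statistics* 49, 21–48.

Elmachtoub, A. N. and P. Grigas (2022). Smart "predict, then optimize". *Management Science* 68, 9–26.

Elmachtoub, A. N., H. Lam, H. Lan and H. Zhang (2025). Dissecting the impact of model misspecification in data-driven optimization. *AISTATS*. arXiv:2503.00626.

Elmachtoub, A. N., H. Lam, H. Zhang and Y. Zhao (2023). Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. arXiv:2304.06833.

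Godambe, V. P. (1960). An optimum property of regular maximum likelihood estimation. *Annals of Mathematical Statistics* 31, 1208–1211.

Hu, Y., N. Kallus and X. Mao (2022). Fast rates for contextual linear optimization. *Management Science* 68.

Lam, H. (2021). On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective. arXiv:2105.13419.

Lan, H., L. Liao, A. N. Elmachtoub, C. Kroer, H. Lam and H. Zhang (2025). The bias-variance tradeoff in data-driven optimization: A local misspecification perspective. *NeurIPS*. arXiv:2510.18215.

Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4, 2111–2245.

Rao, C. R. (1945). Information and the accuracy attainable in the estimation of statistical parameters. *Bulletin of the Calcutta Mathematical Society* 37, 81–91.

Shapiro, A. (1989). Asymptotic properties of statistical estimators in stochastic programming. *Annals of Statistics* 17, 841–858.

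van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## Appendix A. Technical Details for Section 3

We show that $\mathbb E[K^2]<\infty$ cannot be weakened to $\mathbb E[K]<\infty$. Let $\Omega=\Theta=(-1,1)$, $\theta_0=0$ and $c(w,z)=w^2/2-wz$. Under $P_\theta$, let $z-\theta$ have Student's $t$ distribution with two degrees of freedom.

Then $w_\theta=\theta$, and the cost has the integrable Lipschitz bound $K=1+|z|$. All the other conditions in Assumptions 1–3 hold. SAA returns $\bar z$ with probability tending to one. For this distribution $\sqrt{n/\log n}\,\bar z$ is asymptotically standard normal, so $nR(\hat w^{SAA})\to\infty$ in probability.

## Appendix B. Proofs

### B.1. Proofs of Results in Section 4

**Proof of Theorem 1.**

**Step 1: Coordinates and limits.** Let $H$ be the Hessian of $v_0$ at $w^*$. It is positive definite, and

$$
2R(w)=(w-w^*)^\top H(w-w^*)+o(\|w-w^*\|^2). \tag{3}
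$$

Substituting $w_\theta-w^*=D(\theta-\theta_0)+o(\|\theta-\theta_0\|)$ shows that the Hessian for IEO is $D^\top HD$. This matrix is nonsingular, so $D$ has rank $q$.

By Gram–Schmidt, choose a basis $e_1,\dots,e_p$ of $\mathbb R^p$ that is orthonormal for the inner product $u^\top Hu'$ and whose first $q$ vectors span the range of $D$. Use the preimages of $e_1,\dots,e_q$ under $D$ as a basis of $\mathbb R^q$, and place the origins at $w^*$ and $\theta_0$. These invertible affine changes affect neither the assumptions nor the regrets. Now $H=I_p$ and $D=\binom{I_q}{0}$, so

$$
2R(w)=\|w\|^2+o(\|w\|^2),\qquad 2R(w_\theta)=\|\theta\|^2+o(\|\theta\|^2). \tag{4}
$$

The losses of SAA, IEO and ETO have gradients $g$, $g_1$ and $-s$, where $g_1=D^\top g$ consists of the first $q$ coordinates of $g$. All three are square integrable by Assumption 2. The corresponding Hessians $A$ are $I_p$, $I_q$ and some positive definite $V$. Put

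$$
\Sigma=\mathbb E[g_1g_1^\top],\qquad C=V^{-1}\mathbb E[ss^\top]V^{-1}.
$$

Let $X\sim N(0,\mathbb E[gg^\top])$, let $X_1\sim N(0,\Sigma)$ be its first $q$ coordinates, and let $Y\sim N(0,C)$. By Proposition 1, the vectors $\sqrt n\,\hat w^{SAA}$, $\sqrt n\,\hat\theta^{IEO}$ and $\sqrt n\,\hat\theta^{ETO}$ converge in distribution to $X$, $X_1$ and $Y$ respectively. By (4) and Slutsky's lemma, the scaled regrets converge in distribution to

$$
\mathbb G^{SAA}=\tfrac12\|X\|^2,\qquad \mathbb G^{IEO}=\tfrac12\|X_1\|^2,\qquad \mathbb G^{ETO}=\tfrac12\|Y\|^2.
$$

Since $\|X_1\|\le\|X\|$, we have $\mathbb G^{IEO}\preceq_{st}\mathbb G^{SAA}$. If $D$ is invertible, then $p=q$ and $X_1=X$, so the two limits coincide. It remains to compare ETO with IEO.

**Step 2: Differentiating the optimality condition.** The function $f(a,\theta)=v(w_a,\theta)$ is twice differentiable at the origin. By the definition of $w_\theta$, it is minimized over $a\in\Theta$ at $a=\theta$. Hence $\nabla_af(\theta,\theta)=0$ for $\theta$ near $0$, and differentiation gives

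$$
\nabla_{aa}f(0,0)+\nabla_{a\theta}f(0,0)=0.
$$

By Assumption 3, $\nabla_af(0,\theta)=\int g_1p_\theta\,dz$, and its derivative at $\theta=0$ is $\int g_1(\nabla_\theta p_0)^\top dz=\mathbb E[g_1s^\top]$. The set $\{p_0=0\}$ contributes nothing here, since a nonnegative function has zero derivative where it vanishes. Therefore

$$
\mathbb E[g_1s^\top]=-\nabla_{aa}f(0,0)=-I_q. \tag{5}
$$

**Step 3: Expanding a square.** We first check that $\mathbb E[ss^\top]\le V$. This is the only half of the information identity that we need, and it holds without extra regularity. Fix $u\in\mathbb R^q$ and put $\ell_t=\log(p_{tu}/p_0)$. Since $\mathbb E[e^{\ell_t}]\le1$,

$$
\mathbb E[e^{\ell_t}-1-\ell_t]\le-\mathbb E[\ell_t]=\tfrac12t^2\,u^\top Vu+o(t^2).
$$

The integrand on the left is nonnegative. Divided by $t^2$, it tends almost surely to $\frac12(u^\top s)^2$ as $t\to0$. Fatou's lemma gives $\mathbb E[ss^\top]\le V$, that is, $C\le V^{-1}$.

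Now (5) yields

$$
0\le\mathbb E\big[(g_1+V^{-1}s)(g_1+V^{-1}s)^\top\big]=\Sigma-2V^{-1}+C\le\Sigma-V^{-1}.
$$

Thus $C\le V^{-1}\le\Sigma$, and in particular $\Sigma$ is invertible. The vector $\xi=\Sigma^{-1/2}X_1$ is standard Gaussian, so we may take $Y=C^{1/2}\xi$. Then

$$
\|Y\|^2=\xi^\top C\xi\le\xi^\top\Sigma\xi=\|X_1\|^2,
$$

which proves $\mathbb G^{ETO}\preceq_{st}\mathbb G^{IEO}$. ∎

**Proof of Corollary 1.** If $Z\sim N(0,S)$, diagonalizing $S$ gives $\operatorname{Var}(\|Z\|^2)=2\operatorname{tr}(S^2)=2\sum_{i,j}S_{ij}^2$. The second inequality follows because $\Sigma$ is a submatrix of $\mathbb E[gg^\top]$. For the first,

$$
\operatorname{tr}(\Sigma^2)-\operatorname{tr}(C^2)=\operatorname{tr}\big((\Sigma-C)(\Sigma+C)\big)\ge0,
$$

since both factors are positive semi-definite. ∎

### B.2. Proofs of Results in Section 5

**Proof of Theorem 2.** Suppose $\alpha_j^*\ne0$. Then $h_j(w_\theta)=0$ for all $\theta$ near $\theta_0$, and $h_j(\hat w^{SAA})=0$ with probability tending to one. This is automatic for $j\in J_2$, and follows from parts 1 and 3 of Assumption 4 for $j\in J_1$. At these decisions $R(w)=L(w)-L(w^*)$, so (3) holds with the Lagrangian Hessian $H$. As before, the Hessian for IEO is $D^\top HD$, and $D$ has rank $q$.

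If $h_j(w^*)=0$, the nonpositive function $\theta\mapsto h_j(w_\theta)$ is maximized at $\theta_0$, so $\nabla h_j(w^*)^\top D=0$. The range of $D$ therefore lies in $T$. Choose an $H$-orthonormal basis $e_1,\dots,e_r$ of $T$ whose first $q$ vectors span this range. Choose coordinates on $\Theta$ with $\theta_0=0$ and $D=(e_1,\dots,e_q)$.

The minimizer in part 4 of Assumption 4 is $\sum_{i\le r}(e_i^\top X)e_i$. For IEO, the Hessian is $I_q$, and the gradient $g_1=D^\top g$ has mean $\nabla_af(0,0)=0$. So $\sqrt n\,\hat\theta^{IEO}$ converges in distribution to $X_1=D^\top X$. Consequently

$$
2\mathbb G^{IEO}=\sum_{i\le q}(e_i^\top X)^2\le\sum_{i\le r}(e_i^\top X)^2=2\mathbb G^{SAA}.
$$

The limit for ETO follows from Proposition 1 and the second expansion in (4). Every $w_a$ is feasible, so $f(a,\theta)$ is still minimized at $a=\theta$. Steps 2 and 3 above apply without change. ∎

**Proof of Theorem 3.** Choose coordinates on $\Theta$ in which $\theta_0=0$ and the Hessian for IEO is $I_q$. Let $g_1$ be the gradient of the IEO loss and $s$ the conditional score. Define $V$, $\Sigma$ and $C$ as in Step 1. The second expansion in (4) and Proposition 1 give the limits $\frac12\|X_1\|^2$ for IEO and $\frac12\|Y\|^2$ for ETO, where $X_1\sim N(0,\Sigma)$ and $Y\sim N(0,C)$.

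For fixed $x$, apply Step 2 to $f_x(a,\theta)=v(w_a(x),\theta|x)$. The first equality in (5) becomes

$$
\mathbb E[g_1s^\top\mid x]=-\nabla_{aa}f_x(0,0).
$$

Averaging over $x$ gives $\mathbb E[g_1s^\top]=-I_q$. Step 3, with conditional densities in the definition of $\ell_t$, completes the proof. ∎
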